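# A Polynomial Adaptivity Gap for Matrix Approximation with Prior Information in the Matrix-Vector Product Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n\times n$ matrix $A$ is available only through products with $A$ and $A^T$, and prior information is given as a family $\mathcal F$ of matrices. The goal is a Frobenius error at most $\Gamma$ times the distance from $A$ to $\mathcal F$. We ask how many products can be saved, over all choices of $\mathcal F$, by adapting the sampling covariance to earlier responses.

For every sufficiently large constant $\Gamma$, we construct a finite family of low-rank matrices on which three Gaussian samples, drawn in two rounds, attain the factor $\Gamma$. Every non-adaptive method needs $\Omega(n^{1/3})$ products on this family to attain even a factor $c\Gamma^2$. Conversely, for every family, $q$ adaptive products can be replaced by $\widetilde O(q^{2/3}n^{1/3})$ non-adaptive standard Gaussian products. The cost is a constant factor in the error and an inverse-polynomial additive term.

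More generally, for fixed $J$ and a tolerated factor well between $\Gamma^J$ and $\Gamma^{J+1}$, the worst-case number of non-adaptive products is $q(n/q)^{1/(J+2)}$, up to logarithms. The same gap separates $t+1$ rounds from $t$ rounds, for every fixed $t$ and large enough $\Gamma$. Only products are counted: the hard family is built from codes, and the general simulation is not computationally efficient.

## 1 Introduction

When the solution operator of a linear PDE is learned from data, each matrix-vector product is an experiment, and its input must be chosen. The randomized SVD uses standard Gaussian inputs [7]. The generalized randomized SVD uses a fixed covariance that reflects prior knowledge [3]. Rathnashyam, Boullé and Townsend [15] update the covariance after each round, and report smaller errors than with either fixed choice. Behind this comparison lies a basic question. *How many experiments can adaptivity save against a fixed design that makes the best use of the prior knowledge?*

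If we know only that $A$ is close to rank $k$, then at constant accuracy the saving is at most a constant factor, since $O(k)$ products in one round suffice [17]. Usually more is known, such as sparsity, hierarchical structure or a parametric model. Following [1], we describe such knowledge by an arbitrary family $\mathcal F$ and ask for an error comparable to the distance from $A$ to $\mathcal F$.

For sparsity patterns and hierarchical matrices, non-adaptive algorithms are optimal up to logarithms [5, 12]. One might expect this for every family, since a Gaussian vector sees each part of a matrix in proportion to its Frobenius norm. We show that it fails by a polynomial factor, and we find the exponent.

**Main Contributions.**

1. We construct families of low-rank matrices on which adaptive covariance selection attains a large constant factor with $O(1)$ products, while every algorithm with one round fewer needs $\Omega(n^{1/3})$ products. This holds for each fixed number of rounds (Theorem 3).
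2. We show that standard Gaussian sampling matches this bound on every family, up to logarithms, a constant factor in the error and a small additive term (Theorem 6).
3. We determine how the gap closes as more error is tolerated. Each further factor of about $\Gamma$ moves the exponent one step along $\frac12,\frac13,\frac14,\dots$ (Corollary 10).

## 2 Background and related works

For the family of rank-$k$ matrices, adaptivity improves the dependence on $\epsilon$ in a $(1+\epsilon)$ guarantee [2]; see [19] for lower bounds. Rounds also matter for eigenvector problems and for recovery from general linear measurements [9, 16], and adaptivity saves a logarithmic factor in sparse recovery [8].

At constant Frobenius accuracy, the closest results are the following. Musco and Ramesh [12] give a non-adaptive algorithm for every sparsity pattern, within a logarithm of the adaptive optimum. Chen et al. [5] do the same, up to logarithms, for hierarchical off-diagonal low-rank matrices. Amsel et al. [1] treat every finite family with $\widetilde O(\sqrt{\log|\mathcal F|})$ adaptive products, and note that they have no lower bound showing adaptivity to be necessary. To our knowledge, no polynomial separation has appeared for any family in this setting. Ours compares algorithms on one family. It does not say that adaptivity is needed for their bound in terms of $|\mathcal F|$.

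The separation adapts Wyner's coset coding [18], the syndrome construction for fuzzy extractors [6], pointer chasing [13] and Lepskii's selection rule [10]. Codes also underlie the round hierarchy for property testing in [4]. In the upper bound, Lemma 8 uses Stein's formula for the degrees of freedom of a convex projection [11], and Lemma 9 is a channel capacity argument of the kind used in [14].

## 3 Adaptive Sampling

Throughout, $\|\cdot\|$ is the Frobenius norm and $[m]=\{1,\dots,m\}$. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** *An algorithm computes products $Ax$ or $A^Tx$ in rounds. The vectors of a round may depend on a nonempty family $\mathcal F\subset\mathbb R^{n\times n}$, on internal randomness and on the responses of earlier rounds. The algorithm is $(\Gamma,\epsilon)$-accurate for $\mathcal F$ if, for every $A\in\mathbb R^{n\times n}$, its output satisfies*
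$$\|A-\widehat A\|\le\Gamma\big(\operatorname{dist}(A,\mathcal F)+\epsilon\|A\|\big)$$
*with probability at least $2/3$. It is $\Gamma$-accurate if this holds with $\epsilon=0$. It is a covariance scheme if each round selects a covariance matrix and multiplies $A$ by independent centered Gaussian vectors with that covariance.*

Products and rounds are counted in the worst case, and non-adaptive means one round. The output need not lie in $\mathcal F$.

### 3.1 The family

The family is built from Gaussian-looking blocks, each carrying a message. A few products in the right basis reveal the message, whereas many products in other directions reveal almost nothing about it. The blocks decrease geometrically in norm, and each smaller block describes the larger ones.

Let $t\ge1$ and $J\ge0$ be integers and let $\Lambda\ge2$. Let $q$ and $\kappa$ be powers of two, with $\kappa$ large, and put $k=\kappa q$. Fix an orthogonal $k\times k$ matrix $O$ with entries $\pm k^{-1/2}$. A *key* is a vector $s\in\{\pm1\}^k$. It defines the orthogonal matrix
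$$\operatorname{diag}(s)\,O=[V_1(s),\dots,V_\kappa(s)],\qquad V_i(s)\in\mathbb R^{k\times q}.$$
Let $\alpha$ be the absolute constant and $H_d\in\mathbb F_2^{(d/8)\times d}$ the binary matrices of Proposition 12. Put $\sigma=\alpha^{3/2}/3$.

**Definition 2.** *Let $m$ be a multiple of $16$ and let $d=mq$. A block with $m$ rows consists of matrices $Z,\Xi\in\mathbb R^{m\times k}$, a key $s$ and a message $\mu\in\mathbb F_2^{d/16}$. Its visible part is $W=Z+\sigma\Xi$. Its bits and tags are*
$$x_i=\lfloor ZV_i(s)\rfloor\bmod 2\in\mathbb F_2^d,\qquad o_i=H_dx_i+(0,\mu)\in\mathbb F_2^{d/8},\qquad i\in[\kappa].$$
*The block is regular if $\|W\|\le2\sqrt{mk}$ and, for every $i$, we have $\|\Xi V_i(s)\|\le2\sqrt d$ and at most $3\alpha d$ entries of $ZV_i(s)$ lie within $\alpha$ of an integer.*

To *open* a block from a tag $o_i$ and an approximation $Y$ of $WV_i(s)$, consider the vectors $x$ for which $H_dx$ and $o_i$ have the same first half. Take one nearest in Hamming distance to $\lfloor Y\rfloor\bmod2$, and return the second half of $o_i-H_dx$.

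**Levels.** Put $K=\kappa\lceil C_2\log\Lambda\rceil$ for a large absolute constant $C_2$, and let $r_j=16tkK^j$. Take keys $s_1,\dots,s_{t+1}$, where $s_1$ is the all-ones vector.

- Level $0$ is a stack of $t$ blocks with $16k$ rows each, called *links*. Link $a$ has key $s_a$ and message $s_{a+1}$.
- For $j\in[J]$, level $j$ is one block with $r_j$ rows, key $s_{t+1}$ and the message $\mu_j$ defined next.

Short messages are padded with zeros. Let $W_j$ be the visible part of level $j$, and let $M$ be the stack of the matrices
$$M_j=\Lambda^{-j}(r_jk)^{-1/2}W_j,\qquad 0\le j\le J.$$

For $0\le i<j\le J+1$, fix a net of accuracy $2^{i-j}\Lambda^{-j}$ for the ball of radius $2\Lambda^{-i}$ in $\mathbb R^{r_i\times k}$, with at most $(1+4(2\Lambda)^{j-i})^{r_ik}$ points. The string $\mu_j$ names the nearest net points to $M_0,\dots,M_{j-1}$. For large $C_2$, its length is at most
$$C\sum_{i<j}(j-i)r_ik\log\Lambda\le Cr_{j-1}k\log\Lambda\le r_jq/16.$$
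Let $M^{(j)}$ be the stack of these net points, with zeros in levels $j$ and above. If all blocks are regular, then $\|M_i\|\le2\Lambda^{-i}$, and so
$$\|M-M^{(j)}\|\le5\Lambda^{-j}\quad(j\in[J]),\qquad \|M-M^{(J+1)}\|\le\Lambda^{-(J+1)}.\tag{1}$$

**Members.** The string $o$ of all tags has length at most $r_Jk/4\le r_{J+1}q/16$. By the Gilbert–Varshamov bound, there is a map $\operatorname{Enc}$ from strings of length $r_{J+1}q/16$ to $r_{J+1}\times k$ matrices of norm one, supported on the first $q$ columns, with pairwise distances at least one.

Let $\mathcal F$ consist of the matrices
$$X=\begin{bmatrix}\operatorname{Enc}(o)\\ M^{(J+1)}\\ \Lambda^{-(J+1)}\operatorname{Enc}(\mu_{J+1})\end{bmatrix}\tag{2}$$
obtained from all choices of keys and regular blocks, padded with zeros to size $n\times n$. The family is finite, and its members have rank at most $k$. The number of rows in (2) is at most $3r_{J+1}\le tq(7K)^{J+2}$, and we require $tq(7K)^{J+2}\le n$.

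### 3.2 Algorithm

Every covariance below is an orthogonal projector, and we draw as many samples as its rank. This almost surely determines $A$ on its range. To open a block, we take $Y$ to be the corresponding rows of $AV_i(s)$, divided by the scale factor of that block in $M$.

---
**Algorithm 1** Adaptive covariance selection for $\mathcal F$

1. Draw $i\in[\kappa]$ uniformly.
2. *Round 1.* Use the projector onto $\operatorname{span}(e_1,\dots,e_q)+\operatorname{range}V_i(s_1)$. Decode $o$ and $\mu_{J+1}$ from the first $q$ columns, by nearest codewords. Open link $1$ to obtain $s_2$.
3. *Round $a=2,\dots,t$.* Use the covariance $V_i(s_a)V_i(s_a)^T$. Open link $a$ to obtain $s_{a+1}$.
4. *Round $t+1$.* Use the covariance $V_i(s_{t+1})V_i(s_{t+1})^T$. Open levels $1,\dots,J$ to obtain $\mu_1,\dots,\mu_J$.
5. Put $X_0=0$. From the decoded strings, form $X_j=[\operatorname{Enc}(o);M^{(j)};0]$ for $j\in[J]$, and form $X_{J+1}$ by (2).

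**return** $X_j$ for the largest $j$ such that $\|X_j-X_l\|\le12\Lambda^{-l}$ for all $l<j$.

---

If a decoding step is undefined, its result is set arbitrarily. The algorithm uses at most $(t+2)q$ products and never applies $A^T$.

## 4 Theoretical Analysis

We state the separation, then the matching simulation, and then combine them. The proofs are in Appendix A.

### 4.1 The value of one more round

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $n,t,q\ge1$ and $J\ge0$ be integers, let $\Gamma\ge C_0\sqrt t$, and suppose that $(n/(tq))^{1/(J+2)}\ge C_0\log(2t)\log\Gamma$. Put*
$$k_*=\frac{q}{\log\Gamma}\Big(\frac n{tq}\Big)^{1/(J+2)}.$$
*Then there is a finite family $\mathcal F\subset\mathbb R^{n\times n}$ of matrices of rank at most $k_*$ such that:*

*(a) a covariance scheme with $t+1$ rounds and at most $(t+2)q$ products is $\Gamma$-accurate for $\mathcal F$;*

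*(b) every algorithm with $t$ rounds that is $\big((\Gamma/C_0)^{J+1},\epsilon\big)$-accurate for $\mathcal F$, with $0\le\epsilon\le\Gamma^{-(J+1)}$, uses at least $k_*/C_0$ products.*

The case $t=q=J=1$ is the separation in the abstract. Part (b) allows arbitrary query vectors and products with $A^T$. With $t$ rounds, full knowledge of $\mathcal F$ therefore saves at most a constant factor over knowing only the rank bound.

The proof rests on two properties of a block. Fix $\theta\in(0,\frac14)$ with $(1+\sigma^{-2})^\theta\le1.02$. A subspace $\Omega\subset\mathbb R^k$ *misses* the key $s$ if $\|P_\Omega v\|^2\le\theta$ for every column $v$ of $\operatorname{diag}(s)O$. Here $P_\Omega$ is the orthogonal projector onto $\Omega$.

**Lemma 4.** *If a block is regular and $\|Y-WV_i(s)\|\le\sigma\sqrt d$, then opening it from $Y$ and $o_i$ returns its message.*

**Lemma 5.** *Let $Z,\Xi$ be independent Gaussian matrices. Suppose that $\Omega$ misses $s$ and that $\Psi\subset\mathbb R^m$ has dimension at most $\theta m$. Conditionally on any values of $WP_\Omega$ and $P_\Psi W$, each value of $(H_dx_1,\dots,H_dx_\kappa)$ has probability at most*
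$$2^{-\kappa d/8}(1+0.95^d)^\kappa.$$

Lemma 5 holds for every response, not only on average. This lets us apply it when the queries depend on the tags and on earlier rounds.

### 4.2 Standard Gaussian sampling

**Theorem 6.** *There is an absolute constant $C_1$ with the following property. Suppose that a nonempty family $\mathcal F\subset\mathbb R^{n\times n}$ has a $\Gamma$-accurate algorithm with $q$ products and any number of rounds, where $\Gamma\ge1$ and $1\le q\le n$. Then, for every integer $J\ge0$ and every $\epsilon\in(0,\frac12]$, it has a non-adaptive $(C_1^{J+1}\Gamma^J,\epsilon)$-accurate algorithm that applies $A$ and $A^T$ to at most*
$$C_1(J+1)\,q\Big(\frac nq\Big)^{1/(J+2)}\log^3\frac{2n\Gamma}{\epsilon}$$
*independent standard Gaussian vectors.*

The algorithm keeps a finite list that contains a good approximation of $A$, and shortens it in three steps. Write $\tau_r(Z)$ for the distance from $Z$ to the matrices of rank at most $r$. The first step finds a member of the list whose residual is nearly of low rank.

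**Lemma 7.** *Let $r\ge1$ and $\ell\ge400$ be integers and let $\delta>0$. Let $\mathcal L$ be a list of matrices with $\log|\mathcal L|\le r\ell/10$, one of which is within $\delta$ of $A$. Let $G\in\mathbb R^{n\times\ell}$ be Gaussian, and let $B\in\mathcal L$ minimize $\|(A-B)G\|$. Then $\tau_r(A-B)\le10\delta$ with probability at least $1/2$.*

The rank $r$ may be far larger than $\ell$, so the usual range finder cannot locate this residual. The second step is a range finder that uses the list as prior information.

**Lemma 8.** *Let $r\ge1$, $\ell\ge400$ and $D>0$. Let $\mathcal U$ be a collection of subspaces of $\mathbb R^n$ of dimension at most $r$, with $\log|\mathcal U|\le r\ell$. Suppose that $\|Z\|\le D$ and that $\|(I-P_U)Z\|\le D/20$ for some $U\in\mathcal U$. From $\mathcal U$, $r$, $D$ and $ZG$, with $G\in\mathbb R^{n\times\ell}$ Gaussian, one can compute an orthogonal projector $P$ such that, with probability at least $1/2$,*
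$$\operatorname{rank}P\le10^5r\qquad\text{and}\qquad\|(I-P)Z\|\le D/2.$$

The third step builds a new list inside the subspaces found. It is the only place where the adaptive algorithm is used.

**Lemma 9.** *Let $\mathcal F$ be as in Theorem 6. Let $B$ be a matrix, let $P,P'$ be orthogonal projectors of rank at most $d$, where $d\ge1$, and let $D,\eta>0$. Every subset of*
$$\big\{X\in\mathcal F:\ \|X\|\le D,\ \ \|X-B-P(X-B)P'\|\le\eta\big\}\tag{3}$$
*with pairwise distances greater than $16\Gamma\eta$ has log-cardinality at most $Cqd\log(2+nD/\eta)$.*

Ignoring logarithms, one pass through these steps divides $\log|\mathcal L|$ by $\ell/q$ and multiplies the error by $C\Gamma$. We start at $\log|\mathcal L|\approx qn$, and ordinary low-rank approximation finishes once $\log|\mathcal L|\approx\ell^2$. With $J$ passes, this gives $\ell^{J+2}\approx q^{J+1}n$.

### 4.3 The adaptivity gap

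**Corollary 10.** *Fix $t\ge1$, $J\ge0$ and $\Gamma\ge\max\{C_0\sqrt t,(C_0C_1)^{J+1}\}$. Fix $\Gamma'$ with*
$$C_1^{J+1}\Gamma^J\le\Gamma'\le(\Gamma/C_0)^{J+1}.$$
*Let $N(n,q)$ be the least $N$ such that every family with a $\Gamma$-accurate algorithm using $q$ products has a $(\Gamma',1/n)$-accurate algorithm using $N$ products in $t$ rounds. If $q\ge t+2$ and $n/q$ is sufficiently large, then*
$$q(n/q)^{1/(J+2)}\ \lesssim\ N(n,q)\ \lesssim\ q(n/q)^{1/(J+2)}\log^3n.$$
*The implied constants and the threshold for $n/q$ depend only on $t$, $J$ and $\Gamma$.*

The upper bound is Theorem 6. The lower bound is Theorem 3 with $\lfloor q/(t+2)\rfloor$ in place of $q$.

Taking $J=1$, the worst-case cost of removing adaptivity at a constant-factor loss in accuracy is $\widetilde\Theta(q^{2/3}n^{1/3})$. In this worst case, no fixed covariance improves on the identity by more than logarithms, and neither does any fixed number of rounds.

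Both theorems also allow $J$ to grow. For fixed large $\Gamma$, $\epsilon=1/n$ and $J=\lceil\sqrt{\log n}\rceil$, Theorem 6 loses a factor $e^{O(\sqrt{\log n})}$ in both accuracy and products. Theorem 3 shows that, on some family, one of the two losses must be $e^{\Omega(\sqrt{\log n})}$.

## 5 Conclusions

With general prior information, adaptive covariance selection can save a polynomial number of experiments at constant Frobenius accuracy. Corollary 10 gives the largest possible saving, and one extra round can realize all of it.

Our hard family is designed for the purpose, and we do not know whether a natural class of PDEs shows such a gap. The separation also requires a large constant $\Gamma$. Finally, we have not determined the exponent when $\Gamma'$ is within a constant factor of a power of $\Gamma$. For $\Gamma'=\Gamma$, it lies between $1/3$ and $1/2$.

## A Proofs

We use the following standard fact, which follows by induction on the number of observations. Suppose that linear functionals of a Gaussian vector are chosen one after another, each as a function of the earlier values. Then the conditional law given all the values is the same as if the functionals had been fixed in advance.

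### A.1 Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Regularity gives $\|Y-ZV_i(s)\|^2\le9\sigma^2d=\alpha^3d$. Hence at most $\alpha d$ entries have error $\alpha$ or more. Any other entry has the correct integer part, unless the true entry is within $\alpha$ of an integer. So $\lfloor Y\rfloor\bmod2$ differs from $x_i$ in at most $4\alpha d$ places.

By Proposition 12(i), every other vector consistent with the first half of $o_i$ differs from $x_i$ in more than $8\alpha d$ places. The procedure therefore finds $x_i$, and then $\mu$. ∎

**Proof of Lemma 5.** The observation is equivalent to $\Pi W$, where $\Pi$ is the orthogonal projector on $\mathbb R^m\otimes\mathbb R^k$ given by
$$\Pi=I-(I-P_\Psi)\otimes(I-P_\Omega)\preceq P_\Psi\otimes I+I\otimes P_\Omega.$$
Conditionally, $Z$ is Gaussian with covariance $\Sigma=I-\Pi/(1+\sigma^2)$. Use the entries of $ZV_1(s),\dots,ZV_\kappa(s)$ as orthonormal coordinates. On each of these $\kappa$ groups of coordinates, the diagonal of $\Pi$ sums to at most $\theta mq+m\theta q=2\theta d$.

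Let $u_1,\dots,u_\kappa\in\mathbb F_2^{d/8}$, and suppose that exactly $b$ of them are nonzero. Let $T$ be the union of the supports of the vectors $H_d^Tu_i$, each placed in its own group. The principal submatrix $\Pi_T$ has trace at most $2\theta db$. By convexity,
$$-\log\big(1-p/(1+\sigma^2)\big)\le p\log(1+\sigma^{-2})\qquad(0\le p\le1).$$
Applying this to the eigenvalues of $\Pi_T$ gives $(\det\Sigma_T)^{-1/2}\le1.02^{db}$. Proposition 11 now bounds the conditional expectation:
$$\Big|\mathbf E\,(-1)^{\sum_i\langle u_i,H_dx_i\rangle}\Big|\le(2/3)^{|T|}\,1.02^{db}.$$
By Proposition 12(ii), the sum of these bounds over all $(u_1,\dots,u_\kappa)$ is at most $(1+1.02^d\,0.92^d)^\kappa\le(1+0.95^d)^\kappa$. Fourier inversion on $\mathbb F_2^{\kappa d/8}$ completes the proof. ∎

### A.2 Proof of Theorem 3

Round $q$ down to a power of two, keeping the original value in $k_*$. Put $\Lambda=\sigma\Gamma/217$, and let $\kappa$ be the largest power of two for which $tq(7K)^{J+2}\le n$. The constant $C_0$ is chosen after $\alpha$, $\theta$ and $C_2$. For large $C_0$, the hypotheses give
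$$\Lambda\ge\max\{\sqrt t,\,8/\sigma\},\qquad ck_*\le k\le k_*,\qquad \kappa\ge cC_0\log(2t),\tag{4}$$
where $c$ does not depend on $C_0$. Let $\mathcal F$ be the family of Section 3.1.

**Part (a).** Let $X\in\mathcal F$ be nearest to $A$, and fix keys and regular blocks that generate it. Put $\delta=\|A-X\|$ and $\delta'=\delta+\Lambda^{-(J+1)}$. By (1), the middle part of $A$ is within $\delta'$ of $M$.

If $\delta<\frac12\Lambda^{-(J+1)}$, put $j_*=J+1$. Otherwise let $j_*$ be the largest $j\in[J]$ with $\delta'\le\frac\sigma4\Lambda^{-j}$, or $0$ if there is none. We claim that $X_0,\dots,X_{j_*}$ are formed from correctly decoded strings with probability at least $15/16$.

If $j_*\ge1$, then $\delta<\frac12$, so $o$ is decoded correctly. If $j_*=J+1$, then so is $\mu_{J+1}$. It remains to open levels $0,\dots,j'$ when $j'=\min\{j_*,J\}\ge1$. In that case $\delta'\le\frac\sigma4\Lambda^{-j'}$; for $j_*=J+1$ this uses $\Lambda\ge8/\sigma$.

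A block of these levels appears in $M$ as $wW$. Here $w^2mk=1/t$ for a link, and $w^2mk=\Lambda^{-2j}$ in level $j\ge1$. In both cases $w^2mk\ge\Lambda^{-2j'}$. Let $E$ be the difference between the corresponding part of $A$ and $wW$, and let $s$ be the true key of the block. Over the random index $i$, we have $\mathbf E\|EV_i(s)\|^2=\|E\|^2/\kappa$. Therefore
$$\mathbf{Pr}\{\|EV_i(s)\|>w\sigma\sqrt d\}\le\frac{\|E\|^2}{\sigma^2w^2mk}.$$
The blocks occupy disjoint rows, so these probabilities sum to at most $\delta'^2\Lambda^{2j'}/\sigma^2\le1/16$. Outside these events, Lemma 4 recovers the keys in turn, and then $\mu_1,\dots,\mu_{j'}$. This proves the claim.

On the event of the claim, (1) gives $\|X_j-X\|\le6\Lambda^{-j}$ for all $j\le j_*$. So $j_*$ passes the final test. If $j_*=J+1$, the output is $X$, and the error is $\delta$. Otherwise the output is within $18\Lambda^{-j_*}$ of $X$, and the definition of $j_*$ gives
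$$3\delta\ge\delta'\ge\tfrac\sigma4\Lambda^{-j_*-1}.$$
The error is then at most $\delta+216\Lambda\delta/\sigma\le\Gamma\delta$.

**Part (b).** Draw $s_2,\dots,s_{t+1}$ uniformly and draw all the matrices $Z,\Xi$ as Gaussian matrices, independently. Put
$$A=[\operatorname{Enc}(o);\,M;\,0].$$
A standard normal variable is within $\alpha$ of an integer with probability at most $2.1\alpha$. By Hoeffding's inequality and Gaussian concentration, a block is therefore irregular with probability at most $3\kappa e^{-cd}$. We have $d\ge16k$ for each link and $d\ge2^j\cdot16k$ in level $j$. By (4), all blocks are regular with probability at least $0.9$.

On that event, $\operatorname{dist}(A,\mathcal F)\le2\Lambda^{-(J+1)}$ and $\|A\|\le5$. For large $C_0$, the guarantee in (b) then implies $\|A-\widehat A\|\le1/4$. Rescaling the level-$0$ part of $\widehat A$ gives an estimate $\widehat W_0$ for which the event
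$$\mathcal S=\{\|\widehat W_0-W_0\|^2\le r_0k/16\}$$
has probability at least $1/2$. Fix the internal randomness of the algorithm so that this remains true. We derive a contradiction if the algorithm uses $N\le\theta k/4$ products. By (4), this proves (b).

*The view.* Give the algorithm $o$ at the start. For each product, give it the corresponding product with the visible part of every block separately. Its *view* after $b$ rounds consists of $o$ and these responses.

Let $\Omega_b\subset\mathbb R^k$ be spanned by the first $k$ coordinates of the vectors to which $A$ is applied in rounds $1,\dots,b$. It is determined by the view after $b-1$ rounds. Define
$$\mathcal G_b=\{\Omega_b\text{ misses }s_a\text{ for all }b<a\le t+1\}.$$
The event $\mathcal G_0$ is certain.

*A change of measure.* Number the blocks $1,\dots,t+J$, with the links first and the levels in increasing order. Let $\mathbf P$ be the true law. Let $\mathbf P_0$ be the law under which $o$ is instead uniform and independent of the keys and of all $Z,\Xi$.

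For a block $\beta$, let $L_\beta$ be $2^{\kappa d/8}$ times the indicator that its part of $o$ agrees with Definition 2. Then $\mathbf P$ has density $\prod_\beta L_\beta$ with respect to $\mathbf P_0$. For $b\le t$, let $\mathbf P_b$ be the law with density $\prod_{\beta\le b}L_\beta$.

Under $\mathbf P_0$, condition on the keys and on the view after $b$ rounds. The pairs $(Z,\Xi)$ of different blocks remain independent, and each has a conditional law of the form considered in Lemma 5. On $\mathcal G_b$, the hypotheses of that lemma hold for every block $\beta>b$.

The message of a block depends only on the keys and on earlier blocks. We may therefore integrate out the blocks $\beta>b$, starting with the last. Each contributes a factor at most $(1+0.95^d)^\kappa$, whatever its message, and by (4) the product of these factors is at most $2$. Hence
$$\mathbf P(\mathcal E\cap\mathcal G_b)\le2\,\mathbf P_b(\mathcal E)\tag{5}$$
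for every event $\mathcal E$ determined by the keys, the view after $b$ rounds and the blocks $\beta\le b$.

*At most one key per round.* Let $b<t$. Under $\mathbf P_b$, the keys $s_{b+2},\dots,s_{t+1}$ are uniform and independent of the view. Proposition 13 gives $\mathbf P_b(\mathcal G_{b+1}^c)\le tke^{-\theta k/8}$. Apply (5) with $\mathcal E=\mathcal G_{b+1}^c$ and sum over $b$:
$$\mathbf P(\mathcal G_t^c)\le2t^2ke^{-\theta k/8}.$$

*Level $0$ remains unknown.* Under $\mathbf P_0$ and given the final view, $W_0$ is Gaussian. Its covariance is a projector of rank at least $t(16k-N)(k-N)\ge r_0k/2$. Thus, under $\mathbf P_0$,
$$\mathbf E\exp\big(-\tfrac32\|\widehat W_0-W_0\|^2\big)\le2^{-r_0k/2},\qquad\text{so}\qquad \mathbf P_0(\mathcal S)\le e^{3r_0k/32}\,2^{-r_0k/2}.$$
The links have $r_0k/8$ tag bits in total, so $\mathbf P_t\le2^{r_0k/8}\mathbf P_0$. Applying (5) with $b=t$, we obtain
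$$\mathbf P(\mathcal S)\le2t^2ke^{-\theta k/8}+2\cdot2^{-r_0k/5}.$$
By (4), this is less than $1/2$ for large $C_0$, a contradiction. ∎

### A.3 Proofs of Lemmas 7, 8 and 9

**Proof of Lemma 7.** Put $a=10\delta$. Suppose that $\tau_r(\Delta)>a$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of $\Delta$. Then
$$\sum_i\min\{1,r\lambda_i/a^2\}\ge r.$$
Indeed, the first $r$ terms suffice if $\lambda_r\ge a^2/r$, and the remaining terms suffice otherwise. Since $1+x\ge2^{\min\{1,x\}}$ for $x\ge0$,
$$\mathbf E\exp\Big(-\frac r{2a^2}\|\Delta G\|^2\Big)=\prod_i(1+r\lambda_i/a^2)^{-\ell/2}\le2^{-r\ell/2}.$$
Therefore $\mathbf{Pr}\{\|\Delta G\|^2\le25\ell\delta^2\}\le e^{r\ell/8}2^{-r\ell/2}\le e^{-r\ell/5}$.

By Markov's inequality, the member $X$ within $\delta$ of $A$ satisfies $\|(A-X)G\|^2\le25\ell\delta^2$ with probability at least $24/25$. A union bound over the list shows that the conclusion fails with probability at most $1/25+e^{-r\ell/10}<1/2$. ∎

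**Proof of Lemma 8.** For $U\in\mathcal U$, let $\mathcal K_U$ be the set of $n\times\ell$ matrices with columns in $U$ and norm at most $D\sqrt\ell$. Let $\mathcal K$ be the convex hull of $\bigcup_U2\mathcal K_U$, and let $\pi$ be the Euclidean projection onto $\mathcal K$. Draw an independent Gaussian matrix $\Xi\in\mathbb R^{n\times\ell}$. Gaussian concentration gives
$$\mathbf E\sup_{Y\in\mathcal K}\langle\Xi,Y\rangle=2D\sqrt\ell\;\mathbf E\max_U\|P_U\Xi\|\le2D\sqrt\ell\big(\sqrt{r\ell}+\sqrt{2\log|\mathcal U|}\big)\le5D\ell\sqrt r.\tag{6}$$

Put $h=D/(2000\sqrt r)$ and $Y=ZG+h\Xi$. The map $\pi$ is $1$-Lipschitz and is the gradient of a convex function. Since $Y$ has a density, the Jacobian of $\pi$ at $Y$ almost surely exists, is symmetric and lies between $0$ and $I$. Let $T$ be the average of its $\ell$ diagonal $n\times n$ blocks, one for each column. Then $0\preceq T\preceq I$. We take $P$ to be the spectral projector of $T$ for $[\frac12,1]$, so that
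$$\operatorname{rank}P\le2\operatorname{Tr}T,\qquad I-P\preceq2(I-T).$$

Gaussian integration by parts, in $\Xi$ and in $G$, gives
$$\mathbf E\langle\Xi,\pi(Y)\rangle=h\ell\,\mathbf E\operatorname{Tr}T,\qquad \mathbf E\langle ZG,\pi(Y)\rangle=\ell\,\mathbf E\operatorname{Tr}(Z^TTZ).\tag{7}$$
The first identity and (6) give $\mathbf E\operatorname{rank}P\le2\cdot10^4r$.

For the residual, let $U$ be the subspace in the hypothesis, and let $S$ be the point of $\mathcal K_U$ nearest to $ZG$. Put $E=ZG-S$ and $R=ZG-\pi(Y)$. The function $G\mapsto\|P_UZG\|$ is $D$-Lipschitz and has mean at most $D\sqrt\ell$. By the Gaussian Poincaré inequality,
$$\mathbf E\|E\|^2=\ell\|(I-P_U)Z\|^2+\mathbf E\big(\|P_UZG\|-D\sqrt\ell\big)_+^2\le\frac{\ell D^2}{400}+D^2\le\frac{\ell D^2}{200}.$$

Since $2S\in\mathcal K$, we have $\langle Y-\pi(Y),2S-\pi(Y)\rangle\le0$. Here $Y-\pi(Y)=R+h\Xi$ and $2S-\pi(Y)=ZG+R-2E$. Rearranging,
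$$\langle R,ZG\rangle\le2\langle R,E\rangle-\|R\|^2+h\langle\Xi,\pi(Y)-2S\rangle\le\|E\|^2+h\langle\Xi,\pi(Y)-2S\rangle.$$
The matrix $S$ is independent of $\Xi$. Taking expectations and using (6) and (7),
$$\mathbf E\operatorname{Tr}\big(Z^T(I-T)Z\big)\le\frac{D^2}{200}+5hD\sqrt r=\frac{3D^2}{400}.$$
Hence $\mathbf E\|(I-P)Z\|^2\le3D^2/200$. By Markov's inequality, the two conclusions fail with probabilities at most $0.2$ and $0.06$. ∎

**Proof of Lemma 9.** We may assume that $d\le n$. Enlarging the projectors only enlarges (3), so write $P=UU^T$ and $P'=VV^T$, where $U$ and $V$ have $d$ orthonormal columns. Let $X_1,\dots,X_m$ be separated as in the statement. Draw $i\in[m]$ uniformly and a Gaussian matrix $W\in\mathbb R^{d\times d}$. Run the $\Gamma$-accurate algorithm on
$$A=B-PBP'+UYV^T,\qquad Y=U^TX_iV+(\eta/d)W.$$
With probability at least $8/9$ we have $\|W\|\le3d$, and then $\|A-X_i\|\le4\eta$. So with probability at least $\frac89\cdot\frac23>\frac12$, the output is within $8\Gamma\eta$ of $X_i$ and identifies $i$.

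Each product is determined by $d$ linear functionals of $Y$. After Gram–Schmidt orthogonalization, the transcript is determined by at most $qd$ adaptively chosen orthonormal functionals. Given $i$ and the past, each value is Gaussian with variance $(\eta/d)^2$ and mean at most $D$ in absolute value. It therefore adds at most $\frac12\log(1+d^2D^2/\eta^2)$ to the mutual information with $i$. Fano's inequality gives
$$\tfrac12\log m-\log2\le\tfrac12qd\log(1+d^2D^2/\eta^2),$$
which implies the claim. ∎

### A.4 Proof of Theorem 6

We may replace $\mathcal F$ by a countable dense subset, so that all maximal separated sets below can be chosen greedily and measurably. For a large absolute constant $C_3$, put
$$L=\log\frac{2n\Gamma}\epsilon,\qquad K=\big\lceil(n/q)^{1/(J+2)}\big\rceil,\qquad \ell=\lceil C_3qKL^2\rceil,\qquad r_j=\ell K^{J-j}.$$
If $5\ell\ge n$, then $n$ Gaussian products determine $A$ within the stated budget. So assume that $5\ell<n$.

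**Scales.** One Gaussian product almost surely detects whether $A=0$. Otherwise, by Proposition 14(i), $\ell$ products give a number $D$ with $2\|A\|\le D\le4\|A\|$, with probability at least $0.99$. Let $\nu=\operatorname{dist}(A,\mathcal F)+\epsilon\|A\|$.

We will produce a finite set of candidates, one of which is within $120(8000\Gamma)^J\nu$ of $A$. The zero matrix is always included, so we may assume that $\nu<\|A\|$. Choose $X^*\in\mathcal F$ with $\|A-X^*\|\le\nu$. Then $\|X^*\|\le D$. One of the $O(L)$ numbers $\delta=2^{-i}D$, with $0\le i\le\log_2(4/\epsilon)$, satisfies $\nu\le\delta<2\nu$.

For now, suppose that this $\delta$ is known and that every randomized step succeeds. We remove both assumptions at the end.

**The lists.** Put $\delta_j=2\delta(8000\Gamma)^j$. We construct lists $\mathcal L_0,\dots,\mathcal L_J$ of members of $\mathcal F$ of norm at most $D$, such that
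$$\log|\mathcal L_j|\le r_j\ell/10\qquad\text{and}\qquad\operatorname{dist}(A,\mathcal L_j)\le\delta_j.\tag{8}$$
Let $\mathcal L_0$ be a maximal set of such members with pairwise distances greater than $\delta$. It contains a point within $\delta$ of $X^*$. Lemma 9, with $P=P'=I$ and $\eta=\delta/(16\Gamma)$, gives $\log|\mathcal L_0|\le CqnL$. Since $r_0\ell=\ell^2K^J\ge C_3^2qnL$, property (8) holds for $j=0$.

Suppose that (8) holds for some $j<J$, and write $r=r_j$. Lemma 7 gives $B\in\mathcal L_j$ with $\tau_r(A-B)\le10\delta_j$. Put $Z=A-B$, so that $\|Z\|\le2D$. Let $\mathcal U$ contain one dominant left singular subspace of $X-B$, of dimension $\min\{r,n\}$, for each $X\in\mathcal L_j$. For the member $X$ within $\delta_j$ of $A$, this subspace $U$ satisfies
$$\|(I-P_U)Z\|\le\tau_r(X-B)+\delta_j\le12\delta_j.$$

Apply Lemma 8 with the norm bounds $2D,D,D/2,\dots$, for as long as the bound is at least $240\delta_j$. After an application returns a projector $Q$, replace $Z$ by $(I-Q)Z$ and each $U$ by $(I-Q)U$. This preserves the bound $\|(I-P_U)Z\|\le12\delta_j$. Products with the new $Z$ are computed from products with $A$ on the same vectors.

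There are $O(L)$ applications. Let $P$ project onto the sum of the ranges of the returned projectors. The columns of the removed parts lie in this sum, so
$$\operatorname{rank}P\le CrL,\qquad\|(I-P)(A-B)\|\le240\delta_j.$$
The same procedure for $A^T$ gives a right projector $P'$. Then $X^*$ lies in the set (3) with $\eta=481\delta_j$.

Let $\mathcal L_{j+1}$ be a maximal subset of (3) with pairwise distances greater than $16\Gamma\eta$. Its distance from $A$ is at most $\delta+16\Gamma\eta\le\delta_{j+1}$. By Lemma 9,
$$\log|\mathcal L_{j+1}|\le CqL^2r_j=CqKL^2r_{j+1}\le r_{j+1}\ell/10$$
for large $C_3$. This proves (8) for $j+1$.

**The last step.** Since $r_J=\ell$, Lemma 7 gives $B\in\mathcal L_J$ with $\tau_\ell(A-B)\le10\delta_J$. Apply Proposition 14(ii) to $A-B$ and add $B$ to the result. By Markov's inequality, with probability at least $1/2$ we obtain a matrix within $30\delta_J\le120(8000\Gamma)^J\nu$ of $A$.

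**Removing the assumptions.** The procedure has at most $m=O((J+1)L)$ randomized steps. Each uses a fresh batch of at most $5\ell$ standard Gaussian vectors on each side. Given that the earlier steps succeeded, it succeeds with probability at least $1/2$.

Query $20m$ batches in advance. Consider the run that repeats each step on new batches until it succeeds. It needs at most $2m$ batches in expectation, so it finishes with probability at least $0.9$.

The algorithm cannot tell which trials succeed. It therefore tries every value of $\delta$ and every pattern of successes in $\{0,1\}^{20m}$, and discards the runs that do not finish. This uses no further products. It gives $O(L2^{20m})$ candidates, among them the output of the run just described.

Finally, $O(m)$ more Gaussian vectors, also queried in advance, estimate the errors of all candidates within a factor $\sqrt2$. This holds with probability at least $0.99$, by Proposition 14(i) and a union bound. Return the candidate with the least estimated error. With probability at least $0.88$, its error is at most $240(8000\Gamma)^J\nu$. The total number of products is $O(m\ell)=O((J+1)qKL^3)$. ∎

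## B Probability Theory

**Proposition 11.** *Let $z\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^p$, where $0\prec\Sigma\preceq I$ and $\mu$ is arbitrary. Then*
$$\Big|\mathbf E\prod_{i=1}^p(-1)^{\lfloor z_i\rfloor}\Big|\le(2/3)^p(\det\Sigma)^{-1/2}.$$

**Proof.** The function $(-1)^{\lfloor x\rfloor}$ has period $2$, and its coefficients in the basis $e^{\mathrm i\pi mx}$ have modulus at most $2/\pi$. The law of $z$ modulo $2$ has a smooth density. By Parseval's identity, the left side is at most
$$(2/\pi)^p\sum_{m\in\mathbb Z^p}e^{-\pi^2m^T\Sigma m/2}.$$
By Poisson summation and $\Sigma^{-1}\succeq I$, the sum equals
$$(\det\Sigma)^{-1/2}(2/\pi)^{p/2}\sum_{w\in\mathbb Z^p}e^{-2w^T\Sigma^{-1}w}\le(\det\Sigma)^{-1/2}\Big(\sqrt{2/\pi}\sum_{w\in\mathbb Z}e^{-2w^2}\Big)^p.$$
The last bracket is less than $1.02$, and $1.02\cdot2/\pi<2/3$. ∎

**Proposition 12.** *There is an absolute constant $\alpha\in(0,1/16)$ such that, for every sufficiently large multiple $d$ of $16$, some $H_d\in\mathbb F_2^{(d/8)\times d}$ has the following properties, where $\operatorname{wt}$ denotes Hamming weight:*

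*(i) its first $d/16$ rows annihilate no nonzero vector of weight at most $8\alpha d$;*

*(ii) $\sum_{u\ne0}(2/3)^{\operatorname{wt}(H_d^Tu)}\le0.92^d$.*

**Proof.** Choose $H_d$ uniformly at random. For small $\alpha$, at most $2^{d/32}$ vectors have weight at most $8\alpha d$, so (i) fails with probability at most $2^{-d/32}$. The sum in (ii) has expectation at most $2^{d/8}(5/6)^d\le0.91^d$, so (ii) fails with probability at most $(91/92)^d$. For large $d$, these probabilities sum to less than one. ∎

**Proposition 13.** *A fixed subspace $\Omega\subset\mathbb R^k$ of dimension at most $\theta k/4$ misses a uniformly random key with probability at least $1-ke^{-\theta k/8}$.*

**Proof.** Each column of $\operatorname{diag}(s)O$ has the law of $\xi/\sqrt k$, where $\xi$ is a uniform sign vector. For an independent standard Gaussian vector $g$,
$$\mathbf Ee^{\|P_\Omega\xi\|^2/4}=\mathbf Ee^{\langle P_\Omega g,\xi\rangle/\sqrt2}\le\mathbf Ee^{\|P_\Omega g\|^2/4}\le2^{\theta k/8}.$$
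Markov's inequality gives $\mathbf{Pr}\{\|P_\Omega\xi\|^2>\theta k\}\le e^{-\theta k/8}$. Take a union bound over the $k$ columns. ∎

The last proposition collects two known results. The first is the Chernoff bound for Gaussian quadratic forms, and the second is a case of [17, Theorem 4.3].

**Proposition 14.** *Let $Z\in\mathbb R^{n\times n}$ be fixed.*

*(i) If $G\in\mathbb R^{n\times\ell}$ is Gaussian, then $\frac12\|Z\|^2\le\|ZG\|^2/\ell\le2\|Z\|^2$ with probability at least $1-2e^{-c\ell}$.*

*(ii) Let $4\ell+3\le n$, and let $G\in\mathbb R^{n\times(2\ell+1)}$ and $G'\in\mathbb R^{n\times(4\ell+3)}$ be independent Gaussian matrices. Let $Q$ be the orthonormal factor of a thin QR decomposition of $ZG$. Then*
$$\mathbf E\big\|Z-Q(G'^TQ)^+G'^TZ\big\|^2\le4\tau_\ell(Z)^2.$$
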